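# A trust region algorithm with optimal blockwise Hessian complexity for nonconvex-strongly concave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a Minimax Blockwise Trust Region (MINIMAX-BTR) algorithm for nonconvex-strongly concave minimax problems with condition number $\kappa$, $\rho$-Lipschitz Hessian and initial gap $\Delta$. The best known second-order methods evaluate the whole Hessian about $N=\Delta\sqrt\rho\,\kappa^{3/4}\epsilon^{-3/2}$ times. MINIMAX-BTR finds a second order stationary point of the same accuracy with $\mathcal O(N)$ gradients, but evaluates $\nabla^2_{xx}f$ only $\mathcal O(N/\kappa)$ times and $\nabla^2_{xy}f$ only $\mathcal O(N/\sqrt\kappa)$ times. With $\sqrt k$ times more gradients, the counts of all three Hessian blocks drop by a further factor $k$. For small $\epsilon$, each count is optimal up to an absolute constant, even among randomized algorithms that receive the other two blocks for free.

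## 1 Introduction

This paper studies the problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$
in which $f$ has an $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian blocks, and is $\mu$-strongly concave in $y$. No convexity in $x$ is assumed. Let $\kappa=\ell/\mu$ and $P(x)=\max_yf(x,y)$, and let $\Delta$ bound the initial gap of $P$. The goal is an approximate second order stationary point (SSP) of $P$.

Yao and Xu [1] proved that their trust region method MINIMAX-TR finds an $\mathcal O(\epsilon,\sqrt{\rho\kappa^3\epsilon})$-SSP in $\mathcal O(\Delta\sqrt\rho\,\kappa^{3/2}\epsilon^{-3/2})$ iterations, the rate of the cubic methods in [2, 3]. The current best bounds are expressed through
$$M:=\rho\kappa^{3/2},\qquad N:=\Delta\sqrt M\,\epsilon^{-3/2}.$$
For $\epsilon=\mathcal O(\ell^2/M)$, the ECRN method of Zhou, Chen, Luo and Liu [4] finds an $(\epsilon,\mathcal O(\sqrt{M\epsilon}))$-SSP with $\tilde{\mathcal O}(N)$ gradients and Hessians. Zhang et al. [5] obtain the same count for first order stationary points (FSP). Both papers prove that $\Omega(N)$ queries are necessary.

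The total number of queries is therefore settled. These lower bounds, however, charge the same price for a gradient as for a full Hessian, and separate costs are left open in [5]. In particular, they do not say how often the $n\times n$ matrix $\nabla^2_{xx}f$ must be formed, although it is by far the largest block when $n\gg m$. We determine how often each block is needed.

### 1.1 Contributions

Give the three blocks the weights
$$\omega_{xx}=\kappa,\qquad\omega_{xy}=\sqrt\kappa,\qquad\omega_{yy}=1.$$

**Upper bound (Theorem 3.5).** For every $1\le k\le\ell/\sqrt{M\epsilon}$, MINIMAX-BTR finds an $(\epsilon,k\sqrt{M\epsilon})$-SSP with $\mathcal O(N\sqrt k)$ first-order calls and $\mathcal O(N/(k\omega_b))$ evaluations of block $b$, up to additive terms. The algorithm is deterministic and the bounds contain no logarithmic factor. A randomized variant restores the tolerance $\sqrt{M\epsilon}$ for every $k$, with the same block counts (Theorem 3.6).

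**Lower bound (Theorem 4.4).** For small $\epsilon$ and each block $b$, an algorithm with $\mathcal O(N\sqrt k)$ queries needs $\Omega(N/(k\omega_b))$ evaluations of block $b$, even to find an FSP. One algorithm is thus optimal for all three blocks at once.

**Gradients only (Corollary 3.7).** If all second derivatives are replaced by finite differences, the leading cost is $\mathcal O((m+n/\kappa)^{1/3}N)$ gradients. The primal dimension is divided by $\kappa$.

The table lists leading terms in units of $\Delta\sqrt\rho\,\epsilon^{-3/2}$, and curvature tolerances in units of $\sqrt{\rho\epsilon}$. Logarithms are omitted in the first two rows.

| Method | Tolerance | First-order calls | $\nabla^2_{xx}f$ | $\nabla^2_{xy}f$ | $\nabla^2_{yy}f$ |
|---|---|---|---|---|---|
| MINIMAX-TR [1] | $\kappa^{3/2}$ | $\kappa^{5/2}$ | $\kappa^{3/2}$ | $\kappa^{3/2}$ | $\kappa^{3/2}$ |
| ECRN [4] | $\kappa^{3/4}$ | $\kappa^{3/4}$ | $\kappa^{3/4}$ | $\kappa^{3/4}$ | $\kappa^{3/4}$ |
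| MINIMAX-BTR, $k=1$ | $\kappa^{3/4}$ | $\kappa^{3/4}$ | $\kappa^{-1/4}$ | $\kappa^{1/4}$ | $\kappa^{3/4}$ |
| MINIMAX-BTR, $k=\kappa^{3/4}$ | $\kappa^{3/2}$ | $\kappa^{9/8}$ | $\kappa^{-1}$ | $\kappa^{-1/2}$ | $1$ |

By the last row, the guarantee of [1] can be reached with a number of Hessian evaluations that does not grow with $\kappa$.

### 1.2 Related Works

**Cubic regularization and lazy Hessians.** The rate $\epsilon^{-3/2}$ for minimization is due to Nesterov and Polyak [6]. Doikov et al. [7] reuse one Hessian over many cubic steps. Better trade-offs between gradients and Hessians were found in [8, 9], and Wu et al. [10] gave a matching lower bound. The exchange of a factor $\sqrt k$ in gradients for a factor $k$ in Hessians is thus known for minimization. What is new here is that the three blocks of a minimax problem have three different complexities, together with their exact orders.

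**Trust region.** As in [1, 11], our radius is fixed. The subproblem solver is a truncated, regularized conjugate gradient (CG) method in the manner of [12, 13, 14], and the Lanczos test follows [14]. Averaging the CG iterates is a form of residual smoothing [15].

**Minimax problem.** Further second-order methods for (1.1) appear in [16, 17, 18]. The shape of our trust region comes from the Gauss–Newton matrix of the penalty $\|\nabla_yf\|^2/\mu$ used in [18]. Yang et al. [19] apply lazy cubic steps to $P$ and refresh all blocks together. The constant $\rho\kappa^{3/2}$ was identified in [4, 5] through the Moreau envelope, and our last step solves one of their proximal saddle problems.

**Lower bounds.** Our hard instance uses the gates of Carmon et al. [20], the quadratic coupling of [5], and a chain of quadratic blocks in the spirit of [21, 22]. Revealing a random rotation along Krylov spaces is related to [23]. We add a device that confines the hard quadratic to one prescribed Hessian block.

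## 2 Preliminaries

Norms are Euclidean for vectors and spectral for linear maps. All constants in $\mathcal O$, $\Omega$ and $\asymp$ are absolute. A *first-order call* returns a gradient or a Hessian-vector product of $f$. Arithmetic is exact.

**Assumption 2.1.**

1. $f$ is twice differentiable and $\mu$-strongly concave in $y$.
2. $\nabla f$ is $\ell$-Lipschitz.
3. $\nabla^2_{xx}f$, $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ are $\rho$-Lipschitz.
4. $P(x_0)-\inf P\le\Delta$.

This is the assumption of [1] without compactness of the sub-level sets.

**Definition 2.2.** A point $x$ is an $\epsilon$-FSP if $\|\nabla P(x)\|\le\epsilon$. It is an $(\epsilon,\epsilon_H)$-SSP if also $\nabla^2P(x)\succeq-\epsilon_HI$.

**Lemma 2.3** ([3]; see [1, Section 2]). *The maximizer $y^*(x)$ is $\kappa$-Lipschitz, and $\nabla P(x)=\nabla_xf(x,y^*(x))$ is $(1+\kappa)\ell$-Lipschitz. Moreover,*
$$\nabla^2P(x)=[\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f](x,y^*(x)).$$

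**Lemma 2.4** ([24, Theorem 4.2]). *Let $Y\succ0$ be a $d\times d$ matrix and $\theta\in(0,1)$. From a uniformly random unit vector, $j$ Lanczos steps return a unit vector $a$ with $a^\top Ya\ge(1-\theta)\lambda_{\max}(Y)$, except with probability at most $1.648\sqrt d\,e^{-\sqrt\theta(2j-1)}$.*

We rescale the dual variable. For $z=(x,w)$ define
$$F(z)=f(x,\sqrt\kappa\,w),\qquad z^*(x)=(x,y^*(x)/\sqrt\kappa),\qquad\Pi z=(0,w).$$
The map $z^*$ is $\sqrt{1+\kappa}$-Lipschitz. The blocks of $\nabla^2F$ keep the labels $xx$, $xy$ and $yy$.

**Lemma 2.5.** *Under Assumption 2.1:*

(a) *$(\nabla^2F)_{xx}\succeq-\ell I$ and $(\nabla^2F)_{yy}\preceq-\ell I$. Block $b$ of $\nabla^2F$ is $(M/\omega_b)$-Lipschitz, and $\nabla^2F$ is $2M$-Lipschitz.*

(b) *$0\le P(x)-F(z)\le\|\Pi\nabla F(z)\|^2/(2\ell)$.*

(c) *Let $H^*=\nabla^2F(z^*(x))$ and suppose $\lambda^*:=\lambda_{\min}(\nabla^2P(x))<0$. Then some $v$ satisfies $\Pi H^*v=0$, $v^\top H^*v=\lambda^*$ and $\|v\|^2\le2$.*

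*Proof.* (a) The rescaling multiplies the three blocks by $1$, $\sqrt\kappa$ and $\kappa$, and stretches distances by at most $\sqrt\kappa$. Also, a symmetric matrix whose three blocks have norm at most $c$ has norm at most $2c$.

(b) This follows from the $\ell$-strong concavity of $F(x,\cdot)$.

(c) Let $v_1$ be a unit eigenvector for $\lambda^*$, and put $v_2=-(H^*_{yy})^{-1}H^*_{yx}v_1$ and $v=(v_1,v_2)$. Then $\Pi H^*v=0$. By Lemma 2.3,
$$0>\lambda^*=v^\top H^*v=v_1^\top H^*_{xx}v_1-v_2^\top H^*_{yy}v_2\ge-\ell+\ell\|v_2\|^2 .$$
Hence $\|v_2\|\le1$. ∎

## 3 A Minimax Blockwise Trust Region Algorithm

Fix $k\ge1$ with $k\sqrt{M\epsilon}\le\ell$. Since $\nabla^2P\succeq-\ell I$ everywhere, a larger curvature tolerance would be vacuous. Set
$$r=\frac1{400}\sqrt{\frac\epsilon M},\quad\lambda=8Mr=\frac{\sqrt{M\epsilon}}{50},\quad\delta=k\lambda,\quad\tau=\frac\ell{36},\quad\sigma=\sqrt{\lambda\tau}\,r,\quad J=\lceil\sqrt k\,\rceil.$$
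Then
$$\lambda\le\delta\le\tau,\qquad\lambda r\le\sigma\le\tau r.\tag{3.1}$$

At iteration $t$ let $g=\nabla F(z_t)$ and $H=\nabla^2F(z_t)$. The matrix $H$ is used only through products with vectors. The model and the trust region norm are
$$q(s)=g^\top s+\tfrac12s^\top Hs,\qquad\|s\|_t^2=\|s\|^2+\frac{\|\Pi Hs\|^2}{\lambda\tau}.$$
Thus $\|s\|_t\le r$ implies $\|s\|\le r$ and $\|\Pi Hs\|\le\sigma$. The second bound keeps the iterate near the graph of the maximizer, so no inner ascent loop is needed. We call $s$ a *descent step* if
$$\|s\|_t\le r\quad\text{and}\quad q(s)\le-\lambda r^2/2.$$

Such a step is sought by applying CG to
$$\psi(s)=q(s)+\tfrac\lambda2\|s\|_t^2=g^\top s+\tfrac12s^\top Qs,\qquad Q=H+\tau^{-1}H\Pi H+\lambda I.$$
The algorithm stores a symmetric matrix $\hat H$ whose blocks are refreshed at different rates. It supplies a test matrix $Z$ and a preconditioner $W$:
$$\hat K=\tau^{-1}\hat H\Pi\hat H,\qquad Z=\hat H+2\hat K+4\delta I,\qquad W=Z+\hat K+\delta I.$$
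For $v\ne0$ write $\operatorname{bd}(v)=\pm rv/\|v\|_t$, with the sign chosen so that $g^\top\operatorname{bd}(v)\le0$.

**Algorithm 1 (MINIMAX-BTR).** Input: $z_0=(x_0,w_0)$ with $\|\Pi\nabla F(z_0)\|\le\sigma$. For $t=0,1,\dots$:

1. For each block $b$ such that $\lceil k\omega_b\rceil$ divides $t$, set $\hat H_b=(\nabla^2F(z_t))_b$.
2. Run STEP.
3. If it returns a step $s$, set $z_{t+1}=z_t+s-\big(0,\hat H_{yy}^{-1}\nabla_wF(z_t+s)\big)$.
4. If it stops with a vector $\bar s$, output FINISH$(\bar s)$.

**Algorithm 2 (STEP).**

1. If $v^\top Zv\le0$ for some $v\ne0$, return $\operatorname{bd}(v)$.
2. Set $s_0=0$, $e_0=g$ and $p_0=-W^{-1}g$. For $j=0,\dots,J-1$:
   - If $e_j=0$, stop with $\bar s=s_j$.
   - If $p_j^\top Qp_j\le0$, return $\operatorname{bd}(p_j)$.
   - Set $s_{j+1}=s_j+\frac{e_j^\top W^{-1}e_j}{p_j^\top Qp_j}p_j$ and $e_{j+1}=g+Qs_{j+1}$.
   - If $\|s_{j+1}\|_t\ge r$, return $\operatorname{bd}(s_{j+1})$.
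   - If $\psi(s_{j+1})\le-\lambda r^2/2$, return $s_{j+1}$.
   - Set $p_{j+1}=-W^{-1}e_{j+1}+\frac{e_{j+1}^\top W^{-1}e_{j+1}}{e_j^\top W^{-1}e_j}p_j$.
3. Stop with $\bar s=\frac1J\sum_{j<J}s_j$.

**Algorithm 3 (FINISH).**

1. Set $d=W^{-1}(g+Q\bar s)$, $\;s'=\bar s+\tau^{-1}\Pi H\bar s$ and $d'=d+3\tau^{-1}\Pi\hat Hd$.
2. Set $\bar z=(\bar x,\bar w)=z_t+s'-d'$ and $\bar F(z)=F(z)+\ell\|x-\bar x\|^2$.
3. Starting from $\zeta=\bar z$, repeat $\lceil\log_2(1+\kappa)\rceil$ times:
$$\zeta\leftarrow\zeta-\big(\hat H+2\ell(I-\Pi)\big)^{-1}\nabla\bar F(\zeta).$$
4. Return the $x$-part $\hat x$ of $\zeta$.

The input $w_0$ is computed once, by accelerated gradient ascent from any $y_{-1}$. This takes $\mathcal O\big(\sqrt\kappa\log(2+\kappa\ell\|y_{-1}-y^*(x_0)\|/\sigma)\big)$ gradients and no Hessian. We leave this cost out of the counts below.

For later use with finite differences, Lemmas 3.1–3.4 and Theorem 3.5 are proved under a weaker condition than exact evaluation:

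**(A)** $H$ is a symmetric matrix with $\|H-\nabla^2F(z_t)\|\le Mr$, and each refreshed block has error at most $Mr$.

By (A) and Lemma 2.5(a),
$$\begin{aligned}|F(z_t+s)-F(z_t)-q(s)|&\le\tfrac12Mr\|s\|^2+\tfrac13M\|s\|^3,\\ \|\nabla F(z_t+s)-g-Hs\|&\le Mr\|s\|+M\|s\|^2.\end{aligned}\tag{3.2}$$
The four lemmas concern one iteration $t$ at which
$$\|\Pi g\|\le\sigma,\qquad\|z_{i+1}-z_i\|\le2r\quad\text{for all }i<t.\tag{3.3}$$

The first lemma shows that the three refresh rates give the same accuracy.

**Lemma 3.1.** *We have $\|\hat H-\nabla^2F(z_t)\|\le3\delta/4$, $\|\hat H-H\|\le\delta$ and $Q\preceq Z\preceq W$. Moreover, $\|\hat H-\nabla^2F(z)\|\le3\delta$ whenever $\|z-z_t\|\le7r$.*

*Proof.* Block $b$ was refreshed fewer than $k\omega_b$ iterations ago. Its error at $z_t$ is therefore at most
$$(M/\omega_b)\cdot2rk\omega_b+Mr\le3\delta/8.$$
This gives the first bound. The other two norm bounds follow by adding $Mr\le\delta/8$ and $14Mr\le7\delta/4$, respectively.

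Since $\delta\le\tau$, we have $\tau^{-1}\|\Pi Hv\|^2\le2v^\top\hat Kv+2\delta\|v\|^2$ for all $v$. Together with $H\preceq\hat H+\delta I$ and $\lambda\le\delta$, this yields $Q\preceq Z$. The bound $Z\preceq W$ is immediate. ∎

**Lemma 3.2.** *STEP uses $\mathcal O(\sqrt k)$ products with $H$. Any step it returns is a descent step. If it stops, then $Z\succ0$, $\|\bar s\|_t\le r$, and $\bar e=g+Q\bar s$ satisfies $\bar e^\top W^{-1}\bar e\le\lambda r^2/k$.*

*Proof.* If $\|s\|_t=r$ and $\psi(s)\le0$, then $s$ is a descent step. So $\operatorname{bd}(v)$ is a descent step whenever $v^\top Qv\le0$. This covers $\operatorname{bd}(p_j)$, and it covers line 1 because $Q\preceq Z$.

After line 1 we have $W\succeq Z\succ0$. As long as $p_i^\top Qp_i>0$ for $i\le j$, the usual properties of preconditioned CG hold [12, 13]:

- the residuals $e_0,\dots,e_{j+1}$ are $W^{-1}$-orthogonal;
- $Q$ is positive definite on $\operatorname{span}\{p_0,\dots,p_j\}$, which contains $s_j$ and $W^{-1}e_j$;
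- $s_{j+1}$ minimizes $\psi$ over this span.

Hence $g^\top s_{j+1}<0$ and $\psi(\theta s_{j+1})\le0$ for $\theta\in[0,1]$, which covers $\operatorname{bd}(s_{j+1})$. The remaining return is a descent step because $q\le\psi$.

A stop with $e_j=0$ clearly has the stated properties. Otherwise the loop runs to its end. Since $Q\preceq W$,
$$\psi(s_{j+1})\le\psi(s_j-W^{-1}e_j)\le\psi(s_j)-\tfrac12e_j^\top W^{-1}e_j .$$
As $\psi(s_J)>-\lambda r^2/2$, summing gives $\sum_{j<J}e_j^\top W^{-1}e_j\le\lambda r^2$. Now $\bar e=\frac1J\sum_{j<J}e_j$, so orthogonality gives $\bar e^\top W^{-1}\bar e\le\lambda r^2/J^2$. Finally, $\|\bar s\|_t\le r$ by convexity. ∎

**Lemma 3.3.** *If $s$ is a descent step, then $F(z_{t+1})\le F(z_t)-2Mr^3$, and (3.3) holds at $t+1$.*

*Proof.* By (3.1), (3.2) and $\lambda r^2/2=4Mr^3$,
$$F(z_t+s)\le F(z_t)-3Mr^3,\qquad\|\Pi\nabla F(z_t+s)\|\le\sigma+\sigma+2Mr^2\le3\sigma.$$
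The points $z_{t+1}$ and $z_t+s$ have the same $x$-part. So Lemma 2.5(b) gives
$$F(z_{t+1})\le P(x_{t+1})\le F(z_t+s)+\frac{9\sigma^2}{2\ell}=F(z_t+s)+Mr^3 .$$

Next, $\hat H_{yy}\preceq-(\ell-\delta)I\preceq-35\tau I$. The correction in line 3 of Algorithm 1 thus has length at most $3\sigma/(35\tau)\le r$, and $\|z_{t+1}-z_t\|\le2r$. Integrating $(\nabla^2F)_{yy}-\hat H_{yy}$ along the correction and using Lemma 3.1, we get
$$\|\Pi\nabla F(z_{t+1})\|\le3\delta\cdot\frac{3\sigma}{35\tau}\le\sigma.\qquad∎$$

**Lemma 3.4.** *If STEP stops, then $\hat x$ is an $(\epsilon,k\sqrt{M\epsilon})$-SSP and $\|z^*(\hat x)-z_t\|\le7r$.*

*Proof.* We first bound $\nabla F(\bar z)$. Since $Z\succ0$, we have $W\succeq\hat K+\delta I$. By Lemma 3.2, $d^\top Wd\le\delta(r/k)^2$. Hence
$$\|d\|\le r/k,\qquad\tau^{-1}\|\Pi\hat Hd\|\le\sqrt{\delta/\tau}\;r/k\le r/k.$$
It follows that $\|d'\|\le4r/k$. Also $\|s'\|\le r+\sigma/\tau\le2r$, so $\|\bar z-z_t\|\le6r$.

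The definitions give both $\bar e=g+Hs'+\lambda\bar s$ and $\bar e=Wd=\hat Hd'+5\delta d$. Therefore
$$g+H(s'-d')=(\hat H-H)d'+5\delta d-\lambda\bar s,$$
which has norm at most $10\lambda r=80Mr^2$. By (3.2), $\|\nabla F(\bar z)\|\le122Mr^2$.

We now pass from $F$ to $P$. The function $\bar F$ is $\ell$-strongly convex in $x$ and $\ell$-strongly concave in $w$. By strong monotonicity, its saddle point $z^\sharp=z^*(x^\sharp)$ satisfies
$$\|z^\sharp-\bar z\|\le122Mr^2/\ell\le r/2.$$
The diagonal blocks of $\hat H+2\ell(I-\Pi)$ are $\succeq(\ell-\delta)I$ and $\preceq-(\ell-\delta)I$, so its inverse has norm at most $1/(\ell-\delta)$. The ball of radius $r/2$ about $z^\sharp$ lies within distance $7r$ of $z_t$. By Lemma 3.1, each repetition in FINISH therefore multiplies $\|\zeta-z^\sharp\|$ by at most $3\delta/(\ell-\delta)<1/2$. Thus
$$\|\hat x-x^\sharp\|\le\frac{122Mr^2}{(1+\kappa)\ell}.$$
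This gives $\|z^*(\hat x)-z^\sharp\|\le r/2$, and so $\|z^*(\hat x)-z_t\|\le7r$. Since $\nabla P(x^\sharp)=2\ell(\bar x-x^\sharp)$, Lemma 2.3 yields $\|\nabla P(\hat x)\|\le366Mr^2\le\epsilon$.

Finally, suppose $\lambda^*=\lambda_{\min}(\nabla^2P(\hat x))<0$, and take $H^*$ and $v$ from Lemma 2.5(c). We have $\|\hat H-H^*\|\le3\delta$, $\Pi H^*v=0$ and $\|v\|^2\le2$. Hence
$$v^\top\hat Hv\le\lambda^*+6\delta,\qquad v^\top\hat Kv\le18\delta^2/\tau\le18\delta.\tag{3.4}$$
So $0<v^\top Zv\le\lambda^*+50\delta$, and $50\delta=k\sqrt{M\epsilon}$. ∎

These lemmas give the main upper bound.

**Theorem 3.5.** *Let Assumption 2.1 hold and let $1\le k\le\ell/\sqrt{M\epsilon}$. Algorithm 1 outputs an $(\epsilon,k\sqrt{M\epsilon})$-SSP after $\mathcal O(N+1)$ iterations. It makes $\mathcal O\big((N+1)\sqrt k+\log\kappa\big)$ first-order calls. The numbers of evaluations of $\nabla^2_{xx}f$, $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ are, respectively,*
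$$\mathcal O\Big(1+\frac N{k\kappa}\Big),\qquad\mathcal O\Big(1+\frac N{k\sqrt\kappa}\Big),\qquad\mathcal O\Big(1+\frac Nk\Big).$$

*Proof.* By Lemma 3.3 and induction, (3.3) holds at every iteration that is reached. Lemma 2.5(b) and Lemma 3.3 give
$$\inf P-Mr^3/9\le F(z_t)\le P(x_0)-2Mr^3t.$$
So $t\le\Delta/(2Mr^3)+1=\mathcal O(N+1)$. The counts follow from Lemma 3.2 and the refresh rule. The guarantee on the output is Lemma 3.4. ∎

Randomization removes the factor $k$ from the curvature tolerance.

**Theorem 3.6.** *In the setting of Theorem 3.5, let $\pi\in(0,1)$ and let Hessian-vector products be exact. A variant of Algorithm 1 outputs an $(\epsilon,\sqrt{M\epsilon})$-SSP with probability at least $1-\pi$. The bounds on block evaluations are unchanged. The bound on first-order calls grows by a factor $\mathcal O(\log((n+m)(N+2)/\pi))$.*

*Proof.* Whenever STEP stops, put $X=W^{-1/2}QW^{-1/2}$. Since $W\succeq\hat K+\delta I$,
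$$W\succeq Q\succeq\hat H-\delta I=W-3\hat K-6\delta I\succeq-5W.$$
So $I\preceq2I-X\preceq7I$. Apply Lemma 2.4 to $2I-X$, with $\theta=1/(14k)$ and failure probability $\pi/(t+2)^2$. Unless it fails, it returns a unit vector $a$ with $a^\top Xa\le\lambda_{\min}(X)+1/(2k)$.

If $a^\top Xa\le0$, continue Algorithm 1 with the descent step $\operatorname{bd}(W^{-1/2}a)$. Otherwise call FINISH. The iteration bound is unaffected, and the counts follow.

With probability at least $1-\pi$ no test fails, and then $Q\succeq-W/(2k)$ at termination. Suppose $\lambda^*<0$, and let $v$ be as in (3.4). Then $v^\top Wv\le70\delta$. Also $\|H-H^*\|\le14Mr\le2\lambda$, so
$$v^\top Qv\le\lambda^*+2(2\lambda+4\lambda^2/\tau+\lambda)\le\lambda^*+14\lambda.$$
Hence $\lambda^*\ge-14\lambda-35\lambda\ge-\sqrt{M\epsilon}$. ∎

**Corollary 3.7.** *In Theorem 3.5 all first-order calls can be taken to be gradients. Moreover, let $d_\kappa=m+n/\kappa$ and suppose $d_\kappa^{2/3}\sqrt{M\epsilon}\le\ell$. Then a deterministic algorithm that uses only gradients finds an $(\epsilon,d_\kappa^{2/3}\sqrt{M\epsilon})$-SSP with*
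$$\mathcal O\big(d_\kappa^{1/3}N+n+m+\log\kappa\big)\ \text{ gradients.}$$

*Proof.* Let $h=r/\sqrt{2(n+m)}$. For a unit vector $a$, the quotient $\mathrm D(a)=(\nabla F(z_t+ha)-g)/h$ is within $Mh$ of $\nabla^2F(z_t)a$.

During iteration $t$, orthonormalize the vectors to be multiplied by $H$ as they arise, obtaining $a_1,a_2,\dots$. Answer by linearity from
$$Ha_j:=\sum_{i<j}\big(a_j^\top\mathrm D(a_i)\big)a_i+\Big(I-\sum_{i<j}a_ia_i^\top\Big)\mathrm D(a_j).$$
Afterwards complete the $a_j$ to an orthonormal basis. The answers are exact products with one symmetric matrix $H$. Its $(i,j)$ entry in this basis, for $i\ge j$, is $a_i^\top\mathrm D(a_j)$ if $a_j$ was used, and $a_i^\top\nabla^2F(z_t)a_j$ otherwise. Its Frobenius distance from $\nabla^2F(z_t)$ is at most $\sqrt{2(n+m)}\,Mh=Mr$. So (A) holds, which proves the first claim.

Quotients along coordinate directions give the $xx$ block from $n$ gradients and the other two blocks from $m$ gradients. After symmetrization the errors are at most $Mr$. The total is
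$$\mathcal O\big((N+1)\sqrt k+n+m+d_\kappa N/k+\log\kappa\big).$$
Take $k=d_\kappa^{2/3}$. ∎

## 4 A Matching Lower Bound for Each Hessian Block

Fix a block $b$. A *query* consists of a point and a vector $v$. It returns $f$, $\nabla f$, $\nabla^2f\,v$ and the two blocks other than $b$ at that point. A *$b$-query* also returns block $b$. The auxiliary symbols of Section 3 are no longer in force.

The hard instance is a sequence of epochs. Each epoch begins with a long slide in one dual coordinate, which switches on a stiff quadratic in block $b$. About $k\omega_b$ stages follow. Each of them costs about $\sqrt k$ queries unless block $b$ is evaluated during that epoch.

**Parameters.** Let $\kappa\ge6$ and $\gamma=\sqrt{\kappa/6}$. For $b=xx,xy,yy$ put $\omega=\gamma^2,\gamma,1$, respectively, so that $\omega\asymp\omega_b$. For $k\ge1$ set
$$K=\lceil512\sqrt k\,\rceil,\qquad B=\lfloor k\omega\rfloor,\qquad a=10^4K^2,\qquad R=a\omega.$$
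The number of epochs $E$ and a coupling constant $\Lambda$ are fixed in Theorem 4.4. After them we choose a large radius $\bar R\ge1$, and last a large integer $D$.

**Scalar functions.** Fix a $C^\infty$ function $\Psi$ with $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$ and $0\le\Psi'\le3$. Define
$$\Phi(t)=2\int_{-\infty}^t\Psi(3-|s|)\,ds,\qquad\chi(t)=\Psi(4-t),\qquad\Upsilon(t)=\int_0^t\Psi(s)\,ds,$$
$$\Gamma(t)=\int_0^t\Psi(|s|)\,\Psi(R+2-s)\,\Psi(s+100R+1)\,ds.$$
Then $0\le\Phi\le10$ and $0\le\Phi'\le2$, with $\Phi'=2$ on $[-2,2]$. The function $\Gamma$ is bounded, nondecreasing and at most $R+2$. It vanishes on $[-\frac12,\frac12]$, and $\Gamma'=1$ on $[-100R,-1]\cup[1,R+1]$.

**A path.** Let $L$ be the Laplacian of the path on $3K$ vertices, so that $0\preceq L\preceq4I$. Its kernel is spanned by $o=(3K)^{-1/2}\mathbf 1$, and its next eigenvalue is $4\sin^2(\pi/(6K))\ge K^{-2}$.

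Let $c^-$ be the multiple of $\big((K+1-i)_+\big)_{i=1}^{3K}$ with $o^\top c^-=1$, and let $c^+$ be its reversal. The multiplier is at most $2\sqrt3K^{-3/2}$, so
$$\|c^\pm\|\le4,\qquad\|L^{1/2}c^\pm\|\le4/K.\tag{4.1}$$

**Variables.** Write $x=(x^0,\dots,x^E)$ and $y=(y^0,\dots,y^E)$. Each *component* is a $3K\times D$ matrix, regarded as a Euclidean vector, on which $L$ acts from the left. Let $t_e$ be the $(1,e)$ entry of $y^0$, and let $y^{e,j}$ be column $j$ of $y^e$. The *units* are, in order,
$$t_1,\ y^{1,1},\dots,y^{1,B},\ t_2,\ y^{2,1},\dots,\ t_E,\ y^{E,1},\dots,y^{E,B}.$$
Unit $i$ has an input $\mathrm{in}_i$ and an output $\mathrm{out}_i$:

- for a *slide* $t_e$, they are $t_e$ and $t_e-R$;
- for a *stage* $y^{e,j}$, they are $\langle c^-,y^{e,j}\rangle$ and $\langle c^+,y^{e,j}\rangle$.

With $\mathrm{out}_0=1$, put
$$V(y)=\sum_{i\ge1}\Psi(\mathrm{out}_{i-1})\,\Phi(\mathrm{in}_i).$$

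**The instance.** Let $(p,q)=(x,x),(x,y),(y,y)$ for $b=xx,xy,yy$, respectively. For $1\le e\le E$ define
$$S_e=R\,\Psi(t_e/R)\,\chi\big(\|(x^e,y^e)\|/R\big)\,\langle p^e,Lq^e\rangle .$$
This is $R^3$ times a function of $(t_e,x^e,y^e)/R$ whose derivatives of order at most three are bounded by an absolute constant $C_1\ge1$. Hence $\|\nabla^iS_e\|\le C_1R^{3-i}$ for $0\le i\le3$. Set
$$\phi_0(y)=\frac{\|y^0\|^2}{200R}+\sum_{e=1}^E\Big[\tfrac12\|y^e\|^2+2C_1R^3\,\Upsilon(\|y^e\|/R)\Big],\qquad\phi_1=\sum_{e=1}^E\big[S_e-\Gamma(t_e)\big]-V,$$
$$\phi=\phi_0+\chi\big(\|(x,y)\|/\bar R\big)\,\phi_1,\qquad\bar f(x,y)=\phi(x,y)-\frac\Lambda2\|y-\gamma x\|^2,$$
and $\bar P(x)=\max_y\bar f(x,y)$. In the next three lemmas $\bar R$ is sufficiently large, independently of $D$.

**Lemma 4.1.** *There is an absolute constant $C_2\ge\max\{C_1,100\}$ such that the following holds for $\Lambda\ge2C_2R$. The function $\bar f$ is $(\Lambda/2)$-strongly concave in $y$ and $(\kappa\Lambda/2)$-smooth, and its Hessian is $C_2$-Lipschitz. The function $\bar P$ is coercive, and $\bar P(0)-\inf\bar P\le2ER$.*

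*Proof.* Every term of $\phi_0$ and $\phi_1$ has second derivative $\mathcal O(R)$ and third derivative $\mathcal O(1)$. The terms split into a bounded number of families, within each of which they depend on disjoint sets of coordinates. So $\phi_0$ and $\phi_1$ obey the same bounds.

The function $\phi_1$ and its first three derivatives are bounded independently of $D$ and $\bar R$. For large $\bar R$, the outer cutoff therefore adds at most $1$ to these bounds. Thus $\|\nabla^2\phi\|\le C_2R\le\Lambda/2$ and $\|\nabla^3\phi\|\le C_2$. The claims about $\bar f$ follow, because $\Lambda/2+\Lambda(1+\gamma^2)\le3\gamma^2\Lambda=\kappa\Lambda/2$.

When $y=\gamma x$ we have $S_e\ge0$. Hence
$$\bar P(x)\ge\phi(x,\gamma x)\ge\phi_0(\gamma x)-E(R+2)-10E(B+1).$$
Finally, $\bar f(0,0)\le0$ and $\|\nabla_y\bar f(0,0)\|=2$, so $\bar P(0)\le4/\Lambda$. Since $1\le B\le R/10^4$, the gap is at most $2ER$. ∎

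From now on $\Lambda\ge2C_2R$. We show that a stationary point must activate the last stage.

**Lemma 4.2.** *If $\|\nabla\bar P(x)\|\le\gamma/100$, then $u=\gamma x$ satisfies $\|u\|\le\bar R$ and $\langle c^+,u^{E,B}\rangle\ge1$.*

*Proof.* Let $\eta=1/100$, $y=y^*(x)$, $h=u-y$ and $\xi=\nabla\bar P(x)/\gamma$, so that $\|\xi\|\le\eta$. Write $\nabla_u=\gamma^{-1}\nabla_x$. The equations $\nabla_y\bar f=0$ and $\nabla_x\bar f=\gamma\xi$ are equivalent to
$$\nabla_u\phi+\nabla_y\phi=\xi,\qquad\Lambda h=\nabla_u\phi-\xi.\tag{4.2}$$

*Step 1: the cutoffs are inactive.* We have $\|\nabla\phi_0(y)\|\ge\|y\|/(100R)$, while $\nabla(\phi-\phi_0)$ is bounded independently of $D$ and $\bar R$. By (4.2), so is $\|u\|+\|y\|$. Take $\bar R$ above this bound. Then $\phi=\phi_0+\phi_1$ near $(x,y)$.

Fix $e\ge1$ and let $\varphi=\nabla_{y^e}V$. For $j\le B$, column $j$ of $\varphi$ is $\alpha_jc^-+\beta_jc^+$ with $0\le\alpha_j\le2$ and $0\le\beta_j\le30$. The other columns vanish. By (4.1), each column has norm at most $128$, and
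$$\|\varphi\|\le128\sqrt B\le R/4,\qquad\|L^{1/2}\varphi\|\le128\sqrt B/K\le\sqrt\omega/4.\tag{4.3}$$
Also $\nabla_{y^e}\phi_0=\nu y^e$ for a scalar $\nu\ge1$, and $\nu=1$ if $\|y^e\|\le R/2$. The first equation in (4.2) gives
$$\nu y^e+(\nabla_{u^e}+\nabla_{y^e})S_e=\varphi+\xi^e.\tag{4.4}$$
If $\|y^e\|\ge R$, then $\|\nu y^e\|\ge R+2C_1R^2$, which contradicts (4.4). So $\|y^e\|<R$. The second equation in (4.2) gives $\|h^e\|\le(C_1R^2+\eta)/\Lambda\le R$. Hence $\|(x^e,y^e)\|<3R$, and the cutoff in $S_e$ equals $1$ near the point.

*Step 2: locating $y^e$ and $u^e$.* Let $A=2a\Psi(t_e/R)L$, so that $0\preceq A\preceq8aI$. Near the point, $S_e$ equals $\frac12\langle u^e,Au^e\rangle$, $\frac12\langle u^e,Ay^e\rangle$ or $\frac12\langle y^e,Ay^e\rangle$, according to $b$. With $\theta=1,\frac12,0$, respectively, (4.4) becomes
$$(\nu I+A)y^e=\varphi+\xi^e-\theta Ah^e.\tag{4.5}$$
Since $\|A(\nu I+A)^{-1}\|\le1$, we get $\|Ay^e\|\le\|\varphi\|+\eta+8a\|h^e\|$. In all three cases $\|\nabla_{u^e}S_e\|\le\|Ay^e\|+8a\|h^e\|$. So (4.2) gives
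$$(\Lambda-16a)\|h^e\|\le\|\varphi\|+2\eta\le R.$$
As $\Lambda\ge200R$ and $a\le R$, it follows that $\|h^e\|\le\eta$.

By (4.5), both $y^e$ and $u^e$ now lie within $3\eta$ of $\bar y=(\nu I+A)^{-1}\varphi$. In particular $\|y^e\|<R/2$, so $\nu=1$. Since $A$ commutes with $L$, (4.3) gives $\|L^{1/2}\bar y\|\le\sqrt\omega/4$. Therefore
$$|\partial_{t_e}S_e|\le\frac{3a}R\Big(\frac{\sqrt\omega}4+6\eta\Big)^2<0.3.\tag{4.6}$$

*Step 3: every output is at least $1$.* We argue by induction on $i$, starting from $\mathrm{out}_0=1$. Suppose that all outputs before unit $i$ are at least $1$. Then $\Psi(\mathrm{out}_{i-1})=1$.

Let unit $i$ be a slide $t_e$. Take the $t_e$ coordinate of the first equation in (4.2) and drop the nonnegative term $\Psi'(t_e-R)\Phi(\mathrm{in}_{i+1})$. With (4.6) this gives
$$\Gamma'(t_e)+\Phi'(t_e)-\frac{t_e}{100R}\le0.3+\eta.$$
The left side is at least $0.98$ whenever $t_e\le R+1$. Hence $\mathrm{out}_i=t_e-R>1$.

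Let unit $i$ be a stage $y^{e,j}$. Its slide comes earlier, so $t_e\ge R$ and $A=2aL$. The matrix $(I+A)^{-1}$ fixes $o$ and has norm at most $1/20000$ on $o^\perp$. So column $j$ of $\bar y$ is within $\eta$ of $(\alpha_j+\beta_j)o$. Consequently $\mathrm{in}_i$, $\mathrm{out}_i$ and $\langle c^+,u^{e,j}\rangle$ are all within $16\eta$ of $\alpha_j+\beta_j\ge0$.

If $\alpha_j+\beta_j\le3/2$, then $|\mathrm{in}_i|\le2$, and so $\alpha_j=\Phi'(\mathrm{in}_i)=2$. This is a contradiction. Hence $\mathrm{out}_i\ge1$ and $\langle c^+,u^{e,j}\rangle\ge1$. The last stage gives the lemma. ∎

Next we bound the progress made by one query. Let $U=\operatorname{diag}(U^0,\dots,U^E)$, where the $U^e$ are independent Haar orthogonal maps of the $3KD$-dimensional components. Put $\bar f_U(x,y)=\bar f(Ux,Uy)$ and $n_0=1+B(K+2)$.

**Lemma 4.3.** *Let $G+n_0G_b<En_0$ and let $D$ be sufficiently large. Consider any randomized algorithm that makes at most $G$ queries to $\bar f_U$, at most $G_b$ of them $b$-queries. Its output is a $(\gamma/100)$-FSP with probability at most $1/10$.*

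*Proof.* We may fix the random seed of the algorithm.

*Groups.* Split the coordinates of the units into ordered groups. A slide is one group. A stage consists of $K+2$ groups: its first $K$ coordinates, each of its middle $K$ coordinates, and its last $K$ coordinates. Each epoch thus has $n_0$ groups. The input of a unit depends only on its first group, and the output only on its last.

Let $\mathcal C_j$ be spanned by the coordinates of the first $j$ groups and by all components $e\ge1$ with $en_0\le j$. On each component $e\ge1$, the tridiagonal matrix $L$ maps $\mathcal C_j$ into $\mathcal C_{j+1}$.

*A good event.* For each component draw $4G+1$ independent standard Gaussian $3K\times D$ matrices. Let $\mathcal G_s$ consist of those $v$ such that, for every $e$, the rows of $v^e$ lie in the span of the rows of the first $s$ matrices of component $e$. This space is invariant under $L$. Put $\mathcal G=\mathcal G_{4G+1}$.

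The row spans are uniformly random subspaces of $\mathbb R^D$ whose dimension is bounded independently of $D$. The units occupy at most $\max\{B,E\}$ columns of each component. So for large $D$ the following holds with probability at least $9/10$: the restriction of every $g\in\mathcal G$ to the coordinates of the units has norm at most $\|g\|/(80\bar R)$. On this event,
$$v\in\mathcal C_j+\mathcal G,\ \ \|v\|\le4\bar R\quad\Longrightarrow\quad v\text{ has norm at most }\tfrac1{10}\text{ on the groups after }j.\tag{4.7}$$
To see this, write $v=v'+g$ with $v'\in\mathcal C_j$ and $g\in\mathcal G$, where $g$ vanishes on the components contained in $\mathcal C_j$. On the other components, $v$ and $g$ agree outside the first $j$ groups. Hence $\|g\|\le2\|v\|$, and (4.7) follows.

*Sampling $U$ during the run.* We keep counters $j$ and $s$, both initially $0$. At all times $U^{-1}$ has been revealed on $\mathcal V=\mathcal C_j+\mathcal G_s=\bigoplus_e\mathcal V^e$. Conditionally on the past, the $U^e$ are independent and uniform subject to these values.

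Suppose the algorithm names a vector $v$. The map $U^e$ sends the part of $v^e$ orthogonal to $(U^e)^{-1}\mathcal V^e$, if nonzero, to a uniformly random direction in $(\mathcal V^e)^\perp$. We generate this direction by projecting the next Gaussian matrix onto $(\mathcal V^e)^\perp$. Then $Uv\in\mathcal C_j+\mathcal G_{s+1}$. We increase $s$ by one and sample $U^{-1}$ on the enlarged $\mathcal V$ from its conditional law.

For each query we do this for four vectors, namely the primal and dual parts of the point and of the direction. Then we increase $j$ by one. After a $b$-query we also round $j$ up to a multiple of $n_0$. Again we sample $U^{-1}$ on the enlarged $\mathcal V$. If the revealed data do not determine the answer, we abandon the procedure and sample the rest of $U$. In every case $U$ has the Haar law.

*On the good event the procedure is never abandoned.* Let $(x,y)$ be the rotated query point, and let $j$ be the counter before its increase. If $\|(x,y)\|>4\bar R$, then $\phi=\phi_0$ near the point. Otherwise, by (4.7) and (4.1), the following terms vanish near the point:

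- $S_e$ and $\Gamma(t_e)$, if the slide $t_e$ comes after group $j$;
- each term of $V$ whose $\mathrm{out}_{i-1}$ is read from a group after $j$.

So, near the point, $\bar f$ is a smooth function of:

- the coordinates of $y$ in the first $j+1$ groups;
- the quantities $\|x^e\|^2$, $\|y^e\|^2$ and $\langle x^e,y^e\rangle$;
- the quantities $\langle p^e,Lq^e\rangle$ for the *started* epochs, meaning those whose slide is among the first $j$ groups.

By the chain rule, the primal and dual parts of the gradient and of the Hessian-vector product lie in $\mathcal C_{j+1}+\mathcal G_s$. Each block other than $b$ is a matrix with row and column spaces in this subspace, plus a multiple of the identity on each component. All these objects can be rotated back using the revealed part of $U^{-1}$.

Block $b$ contains, in addition, multiples of $L$ on the components of started epochs. After a $b$-query these components lie entirely in $\mathcal V$. So the answer is determined in this case too.

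*The output.* At the end $j\le G+n_0G_b<En_0$, so the last group comes after $j$. Reveal $u=\gamma U\hat x$ for the output $\hat x$ in the same way. On the good event, (4.7) shows that either $\|u\|>\bar R$ or $|\langle c^+,u^{E,B}\rangle|\le0.4$. By Lemma 4.2, $\hat x$ is not a $(\gamma/100)$-FSP. ∎

It remains to scale the instance.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $b\in\{xx,xy,yy\}$, $\kappa\ge6$ and $k\ge1$, and suppose*
$$k\omega_b\le c\,\min\big\{N,\ \ell/\sqrt{M\epsilon}\big\}.\tag{4.8}$$
*In a suitable dimension $n=m$, consider any randomized algorithm that makes at most $cN\sqrt k$ queries, at most $cN/(k\omega_b)$ of them $b$-queries. Then there is an $f$ satisfying Assumption 2.1 with $x_0=0$ on which the output is an $\epsilon$-FSP with probability at most $1/10$. Its primal function has compact sub-level sets.*

*Proof.* Put
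$$\varsigma=\sqrt{\frac{100C_2\epsilon}{\gamma\rho}},\qquad\Lambda=\frac{2C_2\mu}{\rho\varsigma},\qquad E=\Big\lfloor\frac{C_2\Delta}{2\rho\varsigma^3R}\Big\rfloor,\qquad f(x,y)=\frac{\rho\varsigma^3}{C_2}\,\bar f_U\Big(\frac x\varsigma,\frac y\varsigma\Big).$$
Then $\Lambda\asymp\ell/\sqrt{M\epsilon}$, $\;\Delta/(\rho\varsigma^3)\asymp N$ and $R\asymp k\omega_b$. For small $c$, (4.8) therefore gives $\Lambda\ge2C_2R$ and $E\ge1$.

By Lemma 4.1, $f$ satisfies Assumption 2.1 with the constants $\mu,\ell,\rho,\Delta$, and $P$ is coercive. A point $x$ is an $\epsilon$-FSP for $f$ exactly when $x/\varsigma$ is a $(\gamma/100)$-FSP for $\bar f_U$.

We have $E\asymp N/(k\omega_b)$ and $En_0\asymp N\sqrt k$. For small $c$, the two budgets are thus at most $En_0/3$ and $E/3$, and Lemma 4.3 applies. Since its bound holds on average over $U$, it holds for some fixed $U$. ∎

To compare with Theorem 3.5, let $C\ge1$ be any constant and apply Theorem 4.4 with $(C/c)^2k$ in place of $k$. For all small $\epsilon$, an algorithm with $CN\sqrt k$ queries must evaluate block $b$ at least $c^3C^{-2}N/(k\omega_b)$ times. MINIMAX-BTR attains this order for all three blocks simultaneously. The difficulty does not come from the dual initialization: in the hard instance, $y^*(0)$ is a known multiple of $\nabla_yf(0,0)$.

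## 5 Conclusions

In nonconvex-strongly concave minimax problems, the three Hessian blocks have different complexities. With a budget of order $N\sqrt k$ queries and small $\epsilon$, the necessary and sufficient numbers of evaluations of $\nabla^2_{xx}f$, $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ are of order $N/(k\kappa)$, $N/(k\sqrt\kappa)$ and $N/k$. MINIMAX-BTR attains all three and returns a second order stationary point.

Two questions remain open. For the $xx$ and $xy$ blocks, condition (4.8) requires a smaller $\epsilon$ than Theorem 3.5 does, and we do not know the optimal counts in between. Also, the lower bound is high-dimensional, so it does not show that the factor $(m+n/\kappa)^{1/3}$ in Corollary 3.7 is optimal.
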